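# The Converse of the Method of Gaps: Exact Realization of Likelihoods by Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the likelihoods that a learning algorithm can induce on its individual training points are characterized in terms of information measures. Together with the distribution of the output, these likelihoods determine the generalization error for every loss function. For independent data points, the characterization has two parts. $(i)$ The likelihoods of any algorithm have a joint contraction coefficient of at most one. $(ii)$ Conversely, likelihoods whose ratios to the data distributions lie in $[1/K,K]$, and whose contraction coefficient is at most $K^{-C}$, are induced *exactly* by a Gibbs algorithm. Its mutual information is at most $K^C$ times the sum of the individual-sample mutual informations. The constant $C$ is absolute, and a polynomial dependence on $K$ is unavoidable. The consequences include a single-letter characterization of the worst-case generalization error, the existence of algorithms whose likelihood is the worst-case data-generating (WCDG) probability measure, and the Bednorz–Latała theorem with the optimal constant on its $\ell_1$ part.

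## I. Introduction

The generalization error of a learning algorithm is the average amount by which its risk on fresh data exceeds its risk on the training data. Information-theoretic studies of this quantity follow two main lines. The first provides upper bounds, using mutual information [3], [4] or its chained [5], individual-sample [6], and conditional [7] variants. The second provides identities. The generalization error of the Gibbs algorithm is proportional to the sum of a mutual and a lautum information [8]; see also [10] for individual samples. For arbitrary algorithms, identities follow from the WCDG probability measure [9] and, more systematically, from the method of gaps of Perlaza and Zou [1], [2].

Both lines start from a given algorithm. Neither determines which generalization errors are actually attained on a given learning problem, and hence neither decides whether information measures capture all the constraints on generalization.

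Converses are available up to multiplicative constants. Liu [11], [12] characterized the largest expected value of a Gaussian process at an index with a prescribed distribution and bounded mutual information. Liu and Zadik [14] treated Bernoulli processes with a prescribed index distribution, strengthening the theorem of Bednorz and Latała [13]. In dual form, a subgaussian vector is a conditional expectation of a *dilated* Gaussian vector [16], [17]. Zhao [18] extended this comparison to log-concave references; see also [19]. In the language of learning, comparisons with a dilation realize a small fixed fraction of a prescribed dependence between data and model, rather than the dependence itself.

The exact problem also arises in economics, as the feasibility of mutually independent signals about a state. He, Sandomirskiy, and Tamuz [20] solve it for two signals and a binary state, and give information-theoretic necessary conditions more generally.

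The main contribution of this work, Theorem 2, is a converse without dilation. It holds for any number of data points, and its constants do not depend on the sets of models and data points.

### A. Likelihoods and Their Realization

The data-driven variant of the method of gaps shows that the generalization error depends on an algorithm only through two objects. The first is the distribution of its output, called its barycenter. The second is the conditional distribution of each training point given the output, called a likelihood. The converse question is which likelihoods are induced by some algorithm. The difficulty is that the data points must each be correlated with the model in a prescribed way while remaining exactly independent of one another.

The answer is obtained in two steps. The first bounds an expected data-driven gap by the expected log-partition function of a Gibbs algorithm, with coefficient exactly one. The second turns this bound into an algorithm by convex separation.

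The first step builds on known ideas. The interpolation with Cauchy noise and its leave-one-out predictor are due to Liu and Zadik [14], following [15]. Hiding a data point among independent copies goes back to symmetrization and is used in [7]. Chaining with mutual information is from [5], and the splitting into a chained part and an $\ell_1$ part follows [13]. The new elements are those needed to reach the coefficient one: an asymmetric noise on a simplex, a speed-limited tracking of the predictors, and a way of disclosing an unobserved offset at little information cost.

### B. Notation

Logarithms are natural and $D(\cdot\|\cdot)$ is the relative entropy. Let $x_+=\max\{x,0\}$ and $h(x)=x\log x-x+1$. For a probability measure $\nu$ and a conditional probability measure $W$, the mixture $\sum_\theta\nu(\theta)W_\theta$ is denoted by $\nu W$. The sets of models and data points are finite; this restriction is lifted in Remark 1.

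## II. Statistical Supervised Learning

Let $\mathcal M$ be a set of models. A dataset $\boldsymbol Z=(Z_1,\dots,Z_n)$ consists of independent data points, where $Z_i$ has distribution $P_i$ with full support on a set $\mathcal Z_i$. An *algorithm* is a conditional probability measure $P_{\Theta|\boldsymbol Z}$, and its *barycenter* is the distribution of $\Theta$. A probability measure $\mu$ with full support on $\mathcal M$ is fixed throughout.

**Definition 1 (Profile).** A *profile* $\boldsymbol W=(W_1,\dots,W_n)$ consists of conditional probability measures $W_i$ from $\mathcal M$ to $\mathcal Z_i$ such that $\mu W_i=P_i$. Its *likelihood ratios* are $w_i(\theta,z)=W_{i,\theta}(z)/P_i(z)$. An algorithm *realizes* $\boldsymbol W$ if, for all $i,\theta,z$,
$$\Pr[\Theta=\theta,\,Z_i=z]=\mu(\theta)W_{i,\theta}(z).$$

For functions $f_i$ on $\mathcal M\times\mathcal Z_i$, let
$$\bar{\mathbb E}f=\sum_{i=1}^n\sum_{\theta,z}\mu(\theta)P_i(z)f_i(\theta,z).$$

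**Definition 2 (Information and Contraction Coefficient).** For a profile $\boldsymbol W$,
$$I(\boldsymbol W)=\bar{\mathbb E}\,h(w),\qquad \eta(\boldsymbol W)=\sup_{\nu\ne\mu}\frac{\sum_{i=1}^n D(\nu W_i\|P_i)}{D(\nu\|\mu)}.$$

Thus, $I(\boldsymbol W)$ is the sum of the individual-sample mutual informations. For a single likelihood $W$, the value $\eta(W)$ is the strong data processing constant [21].

## III. Generalization Error

For a loss function $\ell$ and an independent copy $\boldsymbol Z'$ of the dataset, the generalization error is
$$\overline{\overline{\mathsf G}}=\frac1n\sum_{i=1}^n\mathbb E\big[\ell(Z_i',\Theta)-\ell(Z_i,\Theta)\big].$$
The first step of the method of data-driven gaps [1], [2] takes the following form, which is immediate from Definition 1.

**Lemma 1.** *An algorithm that realizes $\boldsymbol W$ satisfies $\overline{\overline{\mathsf G}}=\frac1n\bar{\mathbb E}[(1-w)\ell]$ for every loss function $\ell$.*

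Independence of the data points imposes two classical constraints on the profile.

**Theorem 1.** *If an algorithm realizes $\boldsymbol W$, then $\eta(\boldsymbol W)\le1$ and $I(\boldsymbol W)\le I(\Theta;\boldsymbol Z)$.*

*Proof.* Every probability measure $Q$ on datasets, with marginals $Q_i$, satisfies $\sum_iD(Q_i\|P_i)\le D(Q\|P_{\boldsymbol Z})$. The choice $Q=\nu P_{\boldsymbol Z|\Theta}$ and the data processing inequality give the first claim. The choice $Q=P_{\boldsymbol Z|\Theta=\theta}$, averaged over $\mu$, gives the second. ∎

## IV. The Realization Theorem

The main result shows that, for bounded likelihood ratios, these are the only constraints up to constants.

**Theorem 2.** *There is an absolute constant $C\ge8$ with the following property. Let $K\ge2$, and let $\boldsymbol W$ be a profile such that*
$$\frac1K\le w_i\le K\ \text{ for all } i,\qquad \eta(\boldsymbol W)\le K^{-C}.$$
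*Then, $\boldsymbol W$ is realized by an algorithm with*
$$I(\Theta;\boldsymbol Z)\le K^C\,I(\boldsymbol W).$$
*Moreover, the algorithm can be chosen of the Gibbs form*
$$P_{\Theta|\boldsymbol Z=\boldsymbol z}(\theta)\propto\mu(\theta)\exp\Big(-\sum_{i=1}^n\tilde\ell_i(z_i,\theta)\Big),\tag{1}$$
*where the functions $\tilde\ell_i$ are identical whenever the $W_i$ are.*

### A. Step One

The first step is a variational inequality, which needs no upper bound on the likelihood ratios.

**Lemma 2.** *There is an absolute constant $C_0$ such that the following holds whenever $K\ge2$, $w_i\ge1/K$ for all $i$, and $\eta(\boldsymbol W)\le K^{-C_0}$. Let $t_i:\mathcal M\times\mathcal Z_i\to[-T,T]$ satisfy $\sum_zP_i(z)t_i(\theta,z)=0$ for all $\theta$, let $\varphi:\mathcal M\to\mathbb R$ have mean zero under $\mu$, and let*
$$F=\mathbb E\log\sum_\theta\mu(\theta)\exp\Big(\sum_it_i(\theta,Z_i)-\varphi(\theta)\Big).$$
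*Then,*
$$\bar{\mathbb E}[wt]\le F+K^{C_0}I(\boldsymbol W)+50\,T\,\bar{\mathbb E}(w-K)_+.\tag{2}$$

*Proof.* See Appendix A. ∎

### B. Step Two

The second step converts (2) into an algorithm.

**Lemma 3.** *Under the assumptions on $\boldsymbol W$ in Lemma 2, some algorithm with $I(\Theta;\boldsymbol Z)\le K^{C_0}I(\boldsymbol W)$ realizes a profile $\boldsymbol W'$ such that*
$$\bar{\mathbb E}|w'-w|\le100\,\bar{\mathbb E}(w-K)_+.$$

*Proof.* Let $R_0=K^{C_0}I(\boldsymbol W)$ and $\varrho=100\,\bar{\mathbb E}(w-K)_+$. Consider the joint distributions $\pi$ of $(\Theta,\boldsymbol Z)$ whose second marginal is $P_{\boldsymbol Z}$. Denote by $\mu'$ and $\pi_i$ the corresponding distributions of $\Theta$ and $(\Theta,Z_i)$.

Let $\mathcal C$ be the set of triples $(\mu',(\pi_i)_i,r)$ obtained in this way with $r\ge D(\pi\|\mu\times P_{\boldsymbol Z})$. It is closed and convex. Let $\mathcal B$ be the compact convex set of triples $(\mu,(\pi_i)_i,R_0)$ with real arrays $\pi_i$ satisfying
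$$\sum_{i,\theta,z}|\pi_i(\theta,z)-\mu(\theta)W_{i,\theta}(z)|\le\varrho .$$
It suffices to prove that these two sets intersect.

Otherwise, there is a linear functional $\sum_i\langle g_i,\pi_i\rangle-\langle\phi,\mu'\rangle-\lambda r$ whose supremum on $\mathcal C$ is strictly smaller than its infimum on $\mathcal B$. Necessarily $\lambda\ge0$. A small increase of $\lambda$ preserves the strict inequality, so after scaling $\lambda=1$. The Gibbs variational formula then gives
$$\mathbb E\log\sum_\theta\mu(\theta)e^{\sum_ig_i(\theta,Z_i)-\phi(\theta)}<\bar{\mathbb E}[wg]-\varrho\max_i\|g_i\|_\infty-\langle\phi,\mu\rangle-R_0 .$$
Let $\bar g_i(\theta)=\sum_zP_i(z)g_i(\theta,z)$ and $t_i=g_i-\bar g_i$. Let $\varphi$ be $\phi-\sum_i\bar g_i$ minus its mean under $\mu$, and let $T=2\max_i\|g_i\|_\infty$. The last inequality becomes $F<\bar{\mathbb E}[wt]-\varrho T/2-R_0$, which contradicts (2). ∎

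*Proof of Theorem 2.* Let $C=\max\{8,2C_0+1\}$. For a small $\gamma>0$, the ratios $w_i^\gamma=1+(1+\gamma)(w_i-1)$ lie in $[1/(2K),2K]$. Moreover, $h(1+(1+\gamma)(x-1))\le2h(x)$ on $[1/K,K]$. Hence, the information and the contraction coefficient of the resulting profile $\boldsymbol W^\gamma$ are at most twice those of $\boldsymbol W$.

By Lemma 3 with $2K$ in place of $K$, the profile $\boldsymbol W^\gamma$ is realized exactly, with mutual information at most $K^CI(\boldsymbol W)$. Mix this joint distribution with $\mu\times P_{\boldsymbol Z}$, with weights $1/(1+\gamma)$ and $\gamma/(1+\gamma)$. The mixture is strictly positive and realizes $\boldsymbol W$. By convexity, its mutual information is no larger.

Consider now the realization $\pi$ that minimizes $D(\pi\|\mu\times P_{\boldsymbol Z})$. It is unique by strict convexity. It is strictly positive, because a strictly positive realization exists and $x\log x$ has slope $-\infty$ at zero. The Lagrange conditions for the linear constraints give
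$$\log\frac{\pi(\theta,\boldsymbol z)}{\mu(\theta)P_{\boldsymbol Z}(\boldsymbol z)}=c(\boldsymbol z)-\sum_i\tilde\ell_i(z_i,\theta),$$
which is (1). If the $W_i$ are identical, uniqueness makes $\pi$ invariant under permutations of the data points. Averaging the last equality over permutations then makes the $\tilde\ell_i$ identical. ∎

**Remark 1.** Apart from (1), Theorem 2 holds on arbitrary measurable spaces. Averaging the $w_i$ over finite partitions of $\mathcal M$ and of the $\mathcal Z_i$ preserves the assumptions and does not increase $I(\boldsymbol W)$. The resulting realizations have densities with respect to $\mu\times P_{\boldsymbol Z}$ whose relative entropies are at most $K^CI(\boldsymbol W)$. These densities are uniformly integrable, so they have a weak cluster point in $L^1$ as the partitions are refined. The cluster point has the required marginals on all measurable rectangles. It satisfies the same entropy bound, because that bound defines a closed convex set.

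## V. Consequences of the Realization Theorem

In the first three subsections, the data points have a common distribution $P$. The *likelihood of an algorithm* then means the average $W=\frac1n\sum_iW_i$, as in [2]. Permuting the dataset at random before training realizes $(W,\dots,W)$ and does not increase the mutual information. This profile has information $nI(W)$ and contraction coefficient $n\eta(W)$.

### A. Connections to Information Measures

Let $N(W,R)$ be the supremum of the sample sizes at which $W$ is the likelihood of an algorithm with barycenter $\mu$ and $I(\Theta;\boldsymbol Z)\le R$. It is set to zero if there is no such sample size. Theorems 1 and 2 immediately give the following.

**Corollary 1.** *If $K\ge2$ and $1/K\le w\le K$, then*
$$\big\lfloor K^{-C}N_1\big\rfloor\le N(W,R)\le N_1,\qquad N_1=\min\Big\{\frac1{\eta(W)},\frac R{I(W)}\Big\}.$$

For $R=\infty$, this gives the strong data processing constant an operational meaning. Up to a factor depending only on $K$, its reciprocal is the number of mutually independent data points that can each have the prescribed joint distribution with one model.

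**Corollary 2.** *Consider an algorithm trained on $N\ge K^C$ data points whose likelihood satisfies $1/K\le w\le K$. There is a Gibbs algorithm trained on $\lfloor K^{-C}N\rfloor$ data points with the same expected population risk and the same expected empirical risk for every loss function. Its mutual information with its whole dataset is at most the sum $\sum_{i=1}^NI(\Theta;Z_i)$ of the original algorithm.*

*Proof.* Theorem 1 gives $\eta(W)\le1/N$, and convexity gives $NI(W)\le\sum_iI(\Theta;Z_i)$. Theorem 2 applies. ∎

### B. Connections to the Worst-Case Generalization Error

Let $\mathsf G^\star(n,R)$ be the largest generalization error among algorithms trained on $n$ data points with barycenter $\mu$ and $I(\Theta;\boldsymbol Z)\le R$. Its single-letter counterpart is
$$\mathsf G_1(x,R)=\sup\Big\{\sum_{\theta,z}\mu(\theta)\big(P(z)-W_\theta(z)\big)\ell(z,\theta):\ \mu W=P,\ \eta(W)\le\frac1x,\ I(W)\le\frac Rx\Big\}.$$
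If both optimizations are restricted to $1/K\le w\le K$, Corollary 1 gives, for every loss function,
$$\mathsf G_1(K^Cn,R)\le\mathsf G^\star(n,R)\le\mathsf G_1(n,R).$$
Only the sample size is affected by a constant. For bounded losses, the restriction on $w$ can be removed.

**Theorem 3.** *If $0\le\ell\le1$ and $0<\delta\le1/2$, then*
$$(1-\delta)\,\mathsf G_1(\delta^{-C}n,R)-\delta\frac Rn\ \le\ \mathsf G^\star(n,R)\ \le\ \mathsf G_1(n,R).$$

*Proof.* The upper bound follows from Lemma 1 and Theorem 1.

For the lower bound, let $W$ be feasible for $\mathsf G_1(\delta^{-C}n,R)$, and let $K=1/\delta$. The likelihood $(1-\delta)W+\delta P$ has ratio at least $1/K$. By convexity, its information and contraction coefficient do not exceed those of $W$. Apply Lemma 3 to $n$ copies of it, noting that $(x-K)_+\le h(x)$ for $K\ge2$. The resulting algorithm has mutual information at most $R$. By Lemma 1, its generalization error is within $100\,I(W)$ of $(1-\delta)$ times the value of $W$. Finally, $100\,I(W)\le100\,\delta^CR/n\le\delta R/n$. ∎

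The additive term is of the order of the *square* of the bound $\sqrt{R/(2n)}$ in [4], multiplied by $\delta$.

### C. Connections to the WCDG Probability Measure

The WCDG probability measure with parameters $P_S$ and $\beta>0$ is $W_\theta(z)\propto P_S(z)e^{\ell(z,\theta)/\beta}$ [9]. By Sinkhorn's theorem [22], $P_S$ can be chosen so that $\mu W=P$, and this choice is adopted here. In [1], this measure serves as an external reference. The next result determines, up to a constant, the sample sizes at which an algorithm induces it.

**Corollary 3.** *Let $0\le\ell\le1$ and $K=\max\{2,e^{2/\beta}\}$. If $n\le K^{-C}/\eta(W)$, the WCDG probability measure is the likelihood of a Gibbs algorithm with barycenter $\mu$, and*
$$\overline{\overline{\mathsf G}}=-\beta\big(I(W)+L(W)\big),$$
*where $L(W)=\sum_\theta\mu(\theta)D(P\|W_\theta)$ is the lautum information. If $n>1/\eta(W)$, no algorithm with barycenter $\mu$ has this likelihood.*

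*Proof.* The ratio has the form $w(\theta,z)=A(\theta)B(z)e^{\ell(z,\theta)/\beta}$. Hence, $w(\theta,z)w(\theta',z')$ and $w(\theta,z')w(\theta',z)$ differ by a factor of at most $e^{2/\beta}$. Averaging over $(\theta',z')\sim\mu\times P$ gives $1/K\le w\le K$, so Theorems 1 and 2 apply. Under $\mu\times P$, the function $1-w$ is orthogonal to $\log A$ and to $\log B$. Therefore, $\ell$ can be replaced by $\beta\log w$ in Lemma 1. ∎

### D. Connections to Bernoulli Processes

Let $\xi$ be uniform on $\{-1,1\}^n$ and let $G$ be a standard Gaussian vector. For a finite $\mathcal T\subset\mathbb R^n$, let
$$\mathsf b(\mathcal T)=\mathbb E\max_{\theta\in\mathcal T}\langle\theta,\xi\rangle,\qquad \mathsf g(\mathcal T)=\mathbb E\max_{\theta\in\mathcal T}\langle\theta,G\rangle.$$
The theorem in [13] gives $\mathcal T\subset\mathcal T_1+\mathcal T_2$, where $\max_{\mathcal T_1}\|\cdot\|_1$ and $\mathsf g(\mathcal T_2)$ are at most a universal multiple of $\mathsf b(\mathcal T)$. The binary case of Theorem 2 reduces the first multiple to any number larger than one.

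**Theorem 4.** *Let $0<\delta\le1/2$ and $c=(\delta^C/2)^{1/2}$.*

*(a) Let $\Theta\sim\mu$, and let $X=x(\Theta)$ take values in $[-1+\delta,1-\delta]^n$. If $\mathbb Ee^{\langle v,X\rangle}\le e^{c^2\|v\|_2^2/2}$ for all $v$, then there is a coupling such that $X=\mathbb E[\xi\mid\Theta]$.*

*(b) Every finite $\mathcal T\subset\mathbb R^n$ is contained in a sum $\mathcal T_1+\mathcal T_2$ with*
$$\max_{a\in\mathcal T_1}\|a\|_1\le\frac{\mathsf b(\mathcal T)}{1-\delta},\qquad\mathsf g(\mathcal T_2)\le\frac{\mathsf b(\mathcal T)}c.$$

*Proof.* (a) The assumption forces $\mathbb EX=0$. Thus, $w_i(\theta,z)=1+zx_i(\theta)$ defines a profile on uniform signs, with ratios in $[\delta,2]$. Moreover,
$$\sum_iD(\nu W_i\|P_i)\le\|\mathbb E_\nu X\|_2^2\le2c^2D(\nu\|\mu).$$
The first inequality bounds relative entropy by $\chi^2$-divergence, and the second follows from the Gibbs variational formula. Theorem 2 applies with $K=1/\delta$.

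(b) Let $\Theta$ have a distribution $\mu$ on $\mathcal T$. Consider two compact convex sets of maps $x$ on its support. The first consists of those with $\|x(\theta)\|_\infty\le1-\delta$. The second consists of those of the form $x(\Theta)=c\,\mathbb E[G\mid\Theta]$ for some coupling.

By Jensen's inequality and (a), every $x$ in their intersection satisfies $\mathbb E\langle\Theta,x(\Theta)\rangle\le\mathsf b(\mathcal T)$. Zero belongs to the second set and to the interior of the first. Hence, the support function of the intersection is the infimal convolution of the two support functions. This gives $\inf_aH(\mu,a)\le\mathsf b(\mathcal T)$, where $a:\mathcal T\to\mathbb R^n$ and
$$H(\mu,a)=(1-\delta)\,\mathbb E\|a(\Theta)\|_1+c\max_{\text{couplings}}\mathbb E\langle\Theta-a(\Theta),G\rangle .$$
The function $H$ is continuous, concave in $\mu$, and convex in $a$. Moreover, $\max_\mu H(\mu,a)$ is coercive in $a$. The minimax theorem [23] thus gives a single map $a$ with $H(\mu,a)\le\mathsf b(\mathcal T)$ for all $\mu$.

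Let $\mathcal T_1=a(\mathcal T)$ and $\mathcal T_2=\{\theta-a(\theta):\theta\in\mathcal T\}$. Point masses give the first bound. The distribution of a maximizer of $\langle\theta-a(\theta),G\rangle$ gives the second. ∎

No constant below one is possible in the first bound of (b). Indeed, if $\mathcal T$ consists of the coordinate vectors and their negatives, then $\mathsf b(\mathcal T)=1$. In this case, $\max_{\mathcal T_1}\|\cdot\|_1\le1-\delta$ forces $\mathsf g(\mathcal T_2)\ge\delta\,\mathbb E\|G\|_\infty$, which is unbounded in $n$.

## VI. Necessity of the Bounds on the Likelihood Ratios

Neither bound on $w$ can be dropped from Theorem 2, and the dependence on $K$ must be at least linear.

**Theorem 5.**

*(a) For every $K\ge8$ and every integer $k\ge K$, there is a likelihood with $1/K\le w\le2$, $\eta(W)\le1/k$, and $N(W,\infty)\le5k/K$.*

*(b) For every integer $k\ge2$, there is a likelihood with $w\ge1/2$, $\eta(W)\le1/k$, and $N(W,\infty)<100$.*

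*Proof.* See Appendix B. ∎

## VII. Conclusions and Final Remarks

The method of gaps reduces the generalization error to a barycenter and a profile of likelihoods. This work shows that the reduction can be reversed. For bounded likelihood ratios, two information measures determine, up to constants, the number of data points and the mutual information with which a profile can be induced. A Gibbs algorithm always suffices to induce it, which explains the role of Gibbs algorithms as references in [1].

The exponent $C$ has not been optimized, and Theorem 5 shows only that it cannot be smaller than one. The proof also establishes the existence of the functions $\tilde\ell_i$ in (1) without providing an efficient way to compute them.

## Appendix A: Proof of Lemma 2

The proof constructs predictors of $t_i(\Theta,\cdot)$ at many scales and bounds their errors by $F$. It then splits $t$ into a part determined by the predictors, which is controlled by $\eta(\boldsymbol W)$, and a remainder, which is controlled by the errors.

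### A. Conventions

Let $\varepsilon=1/(100K)$, so that $\varepsilon^{-1}\le K^8$. The notation $X\lesssim Y$ means that $X\le\varepsilon^{-c}Y$ for an absolute constant $c$. Let
$$\sigma_j=\sigma_0(1+\varepsilon)^j,\qquad\Delta_j=\sigma_{j+1}-\sigma_j=\varepsilon\sigma_j .$$
The value $\sigma_0>0$ is chosen at the end, and $J\ge1$ is any integer with $T\le\varepsilon\sigma_{J+1}$. No implicit constant depends on $\sigma_0$ or $J$.

The function $\psi(x)=\log(1+x^2)$ satisfies $\psi(cx)\le c^2\psi(x)$ for $c\ge1$, as well as
$$\psi(x+y)\le2\psi(x)+2\psi(y),\qquad\tfrac12\min\{1,x^2\}\le\psi(x)\le2\sqrt{|x|}.$$

In this appendix, $\Theta\sim\mu$, and $Z_i\sim P_i$ is independent of all other random variables. For random functions $f_i$ on $\mathcal Z_i$, the notation $\bar{\mathbb E}f$ stands for $\sum_i\mathbb Ef_i(Z_i)$. The index $i$ and the argument $\Theta$ are usually omitted, so $t(z)$ means $t_i(\Theta,z)$. Each occurrence of $\omega$ denotes an independent standard Cauchy variable.

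A null point $*$ is added to each $\mathcal Z_i$, with $t_i(\theta,*)=0$. Let $P_i^*=(1-\varepsilon)P_i+\varepsilon\delta_*$.

### B. Noisy Blocks

Let $M=1+\lceil20\varepsilon^{-3}\rceil$. A *base noise vector* has $M-1$ entries. One equals zero, and the others are independent copies of $-\varepsilon|\omega|$. A *full noise vector* consists of a base noise vector and an independent extra entry
$$\alpha=\begin{cases}1+\varepsilon^2\omega&\text{with probability }1-2\varepsilon\quad(\text{type 1}),\\ \omega&\text{with probability }\varepsilon\quad(\text{type 2}),\\ -\varepsilon|\omega|&\text{with probability }\varepsilon\quad(\text{type 3}).\end{cases}$$
In both cases, the entries are listed in uniformly random order.

A base or full *block* with index $i$ and scale $\sigma$ consists of cells $(X_k,Y_k)$. The *points* $X_k$ are independent with distribution $P_i^*$, and the *marks* are
$$Y_k=t_i(\Theta,X_k)+\sigma\zeta_k,$$
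where $\zeta$ is a noise vector of the corresponding kind. The points, the noise, and $\Theta$ are independent. The *visible part* of a block consists of its points and of its marks modulo a common additive constant.

**Lemma 4.** *Let $\zeta$ be a base or full noise vector and let $d$ be a fixed vector. Modulo constant vectors, the distributions of $\zeta+d$ and $\zeta$ satisfy*
$$D(\zeta+d\,\|\,\zeta)\lesssim\sum_k\psi(d_k).$$
*If $s\le1$ is an absolute power of $\varepsilon$, then $D(d+s\omega\,\|\,s\omega)\lesssim\psi(d)$ for every real $d$.*

*Proof.* Modulo constants, a base noise vector has a density proportional to
$$\prod_k\Big(1+\varepsilon^{-2}\big(\max_lu_l-u_k\big)^2\Big)^{-1}.$$
The same formula holds for a full noise vector of type 3. For types 1 and 2 with the extra entry in position $k$, the density is the base density of the other entries times a Cauchy density evaluated at $u_k-\max_{l\ne k}u_l$.

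Each of these densities is a product of at most $M$ Cauchy factors of scale at least $\varepsilon^2$. A shift by $d$ changes the argument of each factor by at most $2\|d\|_\infty$. Since $1+(x+y)^2\le(1+x^2)(1+|y|)^2$, the log-density changes by at most
$$B=2M\log\big(1+2\|d\|_\infty/\varepsilon^2\big).$$
This bound is preserved under mixtures.

Two densities with $|\log(p/p')|\le B$ satisfy
$$D(p\|p')\le\int(p-p')\log\frac p{p'}\le2B\min\{1,B\}.$$
The right-hand side is $\lesssim\psi(\|d\|_\infty)\le\sum_k\psi(d_k)$. The scalar case is proved in the same way, with $B=2\log(1+|d|/s)$. ∎

### C. Predictors

Consider points $X_{ik}$, with $i\le n$ and $k\le M$. Let $\mathcal S$ be the set of arrays $f\ge0$ with $\sum_kf_{ik}=1$ for every $i$, and define
$$\Lambda(f)=\log\sum_\theta\mu(\theta)e^{\sum_{i,k}f_{ik}t_i(\theta,X_{ik})-\varphi(\theta)},\qquad V(y)=\max_{f\in\mathcal S}\big\{\langle f,y\rangle-\Lambda(f)\big\}.$$
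The function $V$ is convex, and its subgradients are the maximizers $f$. Adding a constant to all marks of one block adds the same constant to $V$. The partial derivatives of $\Lambda$ lie in $[-T,T]$. Hence, a maximizer gives no weight to a cell whose mark is more than $2T$ below another mark of its block.

For $0\le j\le J$, *experiment $j$* consists of one full block and one base block of scale $\sigma_j$ for each index $i$, together with a variable uniform on $(0,1)$. All these objects are independent given $\Theta$. Let $O_j$ consist of the visible parts and the uniform variable.

Fix $j\ge1$, an index $i$, and $z\in\mathcal Z_i\cup\{*\}$. Among the full blocks of experiment $j$, replace the $i$th one by the $i$th base block together with an extra cell $(z,y)$. The right derivative of $V$ with respect to $y$ is a distribution function. It is supported on $[-3T,3T]$, because the largest mark of the base block lies in $[-T,T]$. Let $\tau_j(z)$ be its quantile at the uniform variable, and set $\tau_{J+1}=0$. Define
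$$e_j(z)=\tau_j(z)-t(z),\qquad m_j(z)=\tau_j(z)-\tau_j(*)=t(z)+e_j(z)-e_j(*).$$
The predictor $m_j$ is a function of $O_j$. The offset $e_j(*)$ need not be.

The errors are measured by
$$H^+(z)=\sum_{j=1}^J\Delta_j\mathbf 1\{e_j(z)>(1+\varepsilon)\sigma_j\},\qquad H^-(z)=\sum_{j=1}^J\Delta_j\mathbf 1\{e_j(z)<-\varepsilon\sigma_j\},$$
$$\mathcal E_j=\bar{\mathbb E}\Big[\psi\Big(\frac{e_j}{\sigma_j}\Big)+\psi\Big(\frac{e_j(*)}{\sigma_j}\Big)\Big],\qquad\mathcal E=\sum_{j=1}^{J+1}\sigma_j\mathcal E_j<\infty.$$

**Lemma 5.** *The errors satisfy*
$$(1-6\varepsilon)\,\bar{\mathbb E}H^++2K\,\bar{\mathbb E}H^-+\varepsilon^4\mathcal E\le F+I(\Theta;O_0)+\frac{nT^2}{\sigma_{J+1}}.\tag{3}$$

*Proof.* The proof has two parts: an interpolation inequality and a lower bound on its increments.

For the first part, take one family of $n$ full blocks and let only the scale vary. The marks are $Y^\sigma=x(\Theta)+\sigma\zeta$, where $x_{ik}(\theta)=t_i(\theta,X_{ik})$. The noise has a density modulo constants, so $V$ is almost surely differentiable at $Y^\sigma$. Let $f^\sigma=\nabla V(Y^\sigma)$ and
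$$\Phi(\sigma)=V(Y^\sigma)-\sigma\sum_i\max_k\zeta_{ik},\qquad\Gamma_i(\sigma)=\max_k\zeta_{ik}-\sum_kf^\sigma_{ik}\zeta_{ik}\ \ge0 .$$
The variable $\Phi(\sigma)$ is bounded. Convexity of $V$ gives
$$\Phi(\sigma_{j-1})-\Phi(\sigma_j)\ge\Delta_{j-1}\sum_i\Gamma_i(\sigma_j).$$

Let $f^\star\in\mathcal S$ select the cell of largest noise in each block. Then, $\Phi(\sigma_J)\ge\langle f^\star,x(\Theta)\rangle-\Lambda(f^\star)$. The selected points are independent of each other and of $\Theta$, with distributions $P_i^*$. Hence, the first term has mean zero. Moreover, $\mathbb E\Lambda(f^\star)\le F$ by Jensen's inequality, since $t_i(\theta,*)=\mathbb Et_i(\theta,Z_i)$. Therefore, $\mathbb E\Phi(\sigma_J)\ge-F$.

The maximizer $f=f^{\sigma_0}$ is a function of the visible parts at scale $\sigma_0$. Let $\nu$ be the conditional distribution of $\Theta$ given these visible parts. Since $\Gamma_i\ge0$, it holds that $\Phi(\sigma_0)\le\langle f,x(\Theta)\rangle-\Lambda(f)$. By the Gibbs variational formula, the conditional mean of the right-hand side is at most $\langle\varphi,\nu\rangle+D(\nu\|\mu)$. Thus, $\mathbb E\Phi(\sigma_0)\le I(\Theta;O_0)$. Summing over $j$ yields
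$$\sum_{j=1}^J\Delta_{j-1}\sum_i\mathbb E\Gamma_i(\sigma_j)\le F+I(\Theta;O_0).\tag{4}$$

For the second part, fix $i$ and $j$. Let $X\sim P_i^*$ and $\alpha$ be the point and the noise of the extra cell of block $i$, and let $f_{\rm ex}$ be its weight in $f^{\sigma_j}$. The remaining cells have the distribution used to define $\tau_j$. Hence, $f_{\rm ex}$ can be represented as the probability, over the uniform variable, that $e\le\alpha$, where $e=e_j(X)/\sigma_j$. The variable $e$ is independent of $\alpha$ and of its type.

The base noise has maximum zero. Therefore, $\Gamma_i\ge(1-f_{\rm ex})\alpha$ if $\alpha>0$, and $\Gamma_i\ge f_{\rm ex}|\alpha|$ if $\alpha<0$. Conditionally on the type, the following bounds hold.

- *Type 1.* The event $|\alpha-1|\le\varepsilon$ has probability at least $1-\varepsilon$. Hence, $\mathbb E\Gamma_i\ge(1-\varepsilon)^2\Pr[e>1+\varepsilon]$.
- *Type 2.* Integration of the Cauchy density gives $\mathbb E\Gamma_i\ge\mathbb E\int_0^{|e|}\frac{x\,dx}{\pi(1+x^2)}=\frac1{2\pi}\mathbb E\psi(e)$.
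- *Type 3.* Here, $\Gamma_i=\sum_kf^{\sigma_j}_{ik}|\zeta_{ik}|$, and the $M-1$ cells with negative noise are exchangeable. Hence, $\mathbb E\Gamma_i=(M-1)\,\mathbb E[f_{\rm ex}|\alpha|]$. Since $\Pr[\frac12\le|\omega|\le1]\ge\frac15$, this is at least $\frac{(M-1)\varepsilon}{10}\Pr[e<-\varepsilon]$.

Averaging over the types, and using $P_i^*=(1-\varepsilon)P_i+\varepsilon\delta_*$, gives
$$\sum_i\mathbb E\Gamma_i(\sigma_j)\ge(1-5\varepsilon)\,\bar{\mathbb E}\mathbf 1\{e_j>(1+\varepsilon)\sigma_j\}+\frac1\varepsilon\,\bar{\mathbb E}\mathbf 1\{e_j<-\varepsilon\sigma_j\}+\frac{\varepsilon^2}{2\pi}\mathcal E_j .$$
Insert this bound into (4), with $\Delta_{j-1}=\Delta_j/(1+\varepsilon)$. Together with $\sigma_{J+1}\mathcal E_{J+1}\le nT^2/\sigma_{J+1}$, this proves (3). ∎

### D. Tracking and Decomposition

Given speeds $c_+,c_->0$, let $\chi_j$ be the projection onto $[-c_+\Delta_j,\,c_-\Delta_j]$. The *tracker* of real inputs $x_J,\dots,x_1$ is the sequence
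$$b_{J+1}=0,\qquad b_j=b_{j+1}+\chi_j(x_j-b_{j+1}).$$
Each $b_j$ lies between $b_{j+1}$ and $x_j$.

**Lemma 6.** *If $|r|\le\min\{c_+,c_-\}\,\sigma_{J+1}$, then, for all $j$ and for either sign,*
$$\pm(b_j-r)\le c_\pm\sigma_j+(c_++c_-)\sum_{l=j}^J\Delta_l\,\mathbf 1\{\pm(x_l-r)>c_\pm\sigma_l\}.$$

*Proof.* By symmetry, consider the upper sign and use downward induction on $j$. If $x_j-r\le c_+\sigma_j$, the claim follows from $b_j\le\max\{x_j,\,b_{j+1}-c_+\Delta_j\}$. Otherwise, it follows from $b_j\le b_{j+1}+c_-\Delta_j$ and $\sigma_{j+1}=\sigma_j+\Delta_j$. ∎

Fix $i$ and $z\in\mathcal Z_i$. Let $A$ be the largest $j\in\{1,\dots,J\}$ with $\max\{|e_j(z)|,|e_j(*)|\}>\varepsilon\sigma_j/2$, and let $S=\sigma_A$. If there is no such $j$, let $A=0$ and $S=0$. Since $\mathbf 1\{|x|>\varepsilon/2\}\lesssim\psi(x)$,
$$\bar{\mathbb E}S\lesssim\mathcal E.\tag{5}$$

*A slow tracker.* Let $y_j$ be the tracker of the inputs $m_j(z)$ with $c_+=c_-=\varepsilon$. Then, $|y_1-y_j|\le\varepsilon\sigma_j$. Define
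$$r=t(z)-y_1,\qquad\rho_j=(m_j-y_j)\,\mathbf 1\{|m_j-y_j|>2\varepsilon\sigma_j\},\qquad g_j=e_j(*)\,\mathbf 1\{|e_j(*)|>\varepsilon\sigma_j/2\}.$$
For $j>A$, it holds that $|m_j-t|\le\varepsilon\sigma_j$, and Lemma 6 gives $|y_j-t|\le\varepsilon\sigma_j$. Hence,
$$\rho_j=g_j=0\quad\text{for }j>A.\tag{6}$$
For all $j$, the identity $(m_j-y_j)+e_j(*)-r-e_j(z)=y_1-y_j$ implies
$$|\rho_j+g_j-r-e_j(z)|\le4\varepsilon\sigma_j.\tag{7}$$

*A sharp tracker.* From now on, $c_+=1+5\varepsilon$ and $c_-=5\varepsilon$. Let $b_j$ be the tracker of $\rho_j+g_j$, and let $b_j^*$ be the tracker of $g_j$. The latter does not depend on $z$.

Write $b_1-r=v+q$, where $v$ is the projection of $b_1-r$ onto $[-c_-\sigma_1,c_+\sigma_1]$. Since $|r|\le2\varepsilon\sigma_{J+1}$, Lemma 6 and (7) give
$$-(1+10\varepsilon)H^-\le q\le(1+10\varepsilon)H^+.\tag{8}$$

*Disclosure of the offset.* The trackers $b_j$ and $b_j^*$ depend on the unobserved offsets. Let $a_j=b_j-b_j^*$ and $\lambda_j=g_j-b^*_{j+1}$. Then,
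$$a_j=\Psi_j(a_{j+1},\lambda_j),\qquad\Psi_j(a,\lambda)=a+\chi_j(\rho_j-a+\lambda)-\chi_j(\lambda).$$
The map $\Psi_j$ is 1-Lipschitz in $a$. Its value lies between $a$ and $\rho_j$, and it satisfies
$$|\Psi_j(a,\lambda)-a|\le(1+10\varepsilon)\Delta_j,\qquad|\Psi_j(a,\lambda)-\Psi_j(a,\lambda')|\le2\min\{|\lambda-\lambda'|,\sigma_j\}.$$

For $s\in(0,1]$, let $\hat\lambda_j=\lambda_j+s\sigma_j\omega_j$, with a new Cauchy variable for each pair $(i,j)$. Define
$$\hat a_{J+1}=0,\qquad\hat a_j=\Psi_j(\hat a_{j+1},\hat\lambda_j).$$
By (6), the values $b_j$, $b_j^*$, $a_j$, and $\hat a_j$ vanish for $j>A$. Therefore,
$$|a_1-\hat a_1|\le2\sum_{j\le A}\sigma_j\min\{s|\omega_j|,1\}.$$
The variables $\omega_j$ are independent of $A$, and $\mathbb E\min\{s|\omega|,1\}\le\sqrt s\,\mathbb E|\omega|^{1/2}=\sqrt{2s}$. By (5), it follows that $\bar{\mathbb E}|a_1-\hat a_1|\lesssim\sqrt s\,\mathcal E$, uniformly in $s$. Fix $s$ as an absolute power of $\varepsilon$ such that
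$$K\,\bar{\mathbb E}|a_1-\hat a_1|\le\varepsilon^4\mathcal E/4.\tag{9}$$

*The decomposition.* Let $u=y_1+\hat a_1-v$. The definitions give
$$t=u+b_1^*+(a_1-\hat a_1)-q.\tag{10}$$
Each of $|b_j^*|$, $|a_1|$, $|\hat a_1|$, and $|q|$ is at most $(1+10\varepsilon)\sum_{l=1}^A\Delta_l\le2S$. With $u_j=y_j+\hat a_j$, this bound and the speed limits yield
$$|t-u|\le8S,\qquad|u-u_j|\le3\sigma_j\quad\text{for }1\le j\le J+1.\tag{11}$$

Finally, $|\tau_j|\le3T$ implies $|m_j|,|y_j|\le6T$, $|\rho_j|\le12T$, $|b_1|\le15T$, and $|r|\le7T$. Consequently,
$$|a_1-\hat a_1|\le24T,\qquad|q|\le22T.\tag{12}$$

### E. Information in the Observations

Let $U_j$ consist of $O_l$ and of the values $\hat\lambda_l$ for all indices $i$, over $j\le l\le J$. Let $U_{J+1}$ be trivial. The functions $m_j$ and $u_j$ are determined by $U_j$.

**Lemma 7.** *The observations satisfy*
$$\sigma_0\,I(\Theta;O_0)+\sum_{j=1}^J\sigma_j\,I(\Theta;U_j)\lesssim\mathcal E.$$

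*Proof.* Given $\Theta$, the observation $O_j$ is independent of $U_{j+1}$. Thus, $I(\Theta;O_j\mid U_{j+1})$ is at most the expected relative entropy of $P_{O_j|\Theta}$ with respect to any probability measure determined by $U_{j+1}$. Choose the measure obtained by replacing $t_i(\Theta,\cdot)$ with $m_{j+1}$ in all blocks. Lemma 4 gives
$$I(\Theta;O_j\mid U_{j+1})\lesssim\bar{\mathbb E}\,\psi\Big(\frac{t-m_{j+1}}{\sigma_j}\Big)\lesssim\mathcal E_{j+1},\qquad0\le j\le J.$$

Similarly, comparing $\hat\lambda_j$ with pure noise gives
$$I(\Theta;\hat\lambda_j\mid O_j,U_{j+1})\lesssim\bar{\mathbb E}\,\psi\Big(\frac{\lambda_j}{\sigma_j}\Big)\lesssim\mathcal E_j+\bar{\mathbb E}\Big[\mathbf 1\{j\le A\}\sqrt{S/\sigma_j}\Big],$$
where the second inequality uses $|\lambda_j|\le|e_j(*)|+2S\,\mathbf 1\{j\le A\}$.

Since $\sum_{j\le A}\sqrt{S\sigma_j}\lesssim S$, it follows from (5) that these conditional informations, weighted by $\sigma_j$, have a sum $\lesssim\mathcal E$. The chain rule and $\sum_{j\le l}\sigma_j\lesssim\sigma_l$ give the claim. ∎

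### F. Chaining

**Lemma 8.** *There is an absolute constant $c$ such that, for $0<\kappa\le1/13$,*
$$\bar{\mathbb E}[(w-1)u]\le\frac{\sigma_1}\kappa I(\boldsymbol W)+\varepsilon^{-c}\Big(\kappa+\frac{\eta(\boldsymbol W)}\kappa\Big)\mathcal E.\tag{13}$$

*Proof.* Let $p_j$ be the projection of $m_j$ onto $[u_j-3\sigma_j,\,u_j+3\sigma_j]$. The function $p_j$ is determined by $U_j$, and $p_{J+1}=0$. By (11), this interval contains $u$, and
$$|u-p_j|\le\min\{6\sigma_j,\ |t-m_j|+8S\}.$$
Since $\sum_j\min\{\sigma_j,S^2/\sigma_j\}\lesssim S$, it follows from (5) that
$$\sum_{j=1}^{J+1}\frac{\bar{\mathbb E}(u-p_j)^2}{\sigma_j}\lesssim\sum_{j=1}^{J+1}\sigma_j\,\bar{\mathbb E}\,\psi\Big(\frac{t-m_j}{\sigma_j}\Big)+\bar{\mathbb E}S\lesssim\mathcal E.\tag{14}$$

Write $u=(u-p_1)+\sum_{j=1}^Jd_j$, where $d_j=p_j-p_{j+1}$ satisfies $|d_j|\le13\sigma_j$. For $x\ge0$ and $|y|\le1$, Young's inequality gives
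$$(x-1)y\le h(x)+e^y-1-y\le h(x)+y^2.\tag{15}$$
Let $\bar w_j(z)=\mathbb E[w(\Theta,z)\mid U_j]$. Definition 2, applied to the conditional distribution of $\Theta$ given $U_j$, yields $\bar{\mathbb E}h(\bar w_j)\le\eta(\boldsymbol W)I(\Theta;U_j)$. Using (15) with $y=\kappa d_j/\sigma_j$,
$$\bar{\mathbb E}[(w-1)d_j]=\bar{\mathbb E}[(\bar w_j-1)d_j]\le\frac{\sigma_j}\kappa\,\eta(\boldsymbol W)\,I(\Theta;U_j)+\frac\kappa{\sigma_j}\bar{\mathbb E}d_j^2 .$$
For the remaining term, (15) is applied to $w$ itself:
$$\bar{\mathbb E}[(w-1)(u-p_1)]\le\frac{\sigma_1}\kappa I(\boldsymbol W)+\frac\kappa{\sigma_1}\bar{\mathbb E}(u-p_1)^2 .$$
Summing these inequalities, and using Lemma 7 and (14), proves (13). ∎

### G. End of the Proof

The remaining parameters are chosen in the following order.

1. Choose $\kappa$ as an absolute power of $\varepsilon$ such that $\varepsilon^{-c}\kappa\le\varepsilon^4/4$, with $c$ from Lemma 8.
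2. Using Lemma 7, choose $\sigma_0$ as an absolute power of $1/\varepsilon$ such that $I(\Theta;O_0)\le\varepsilon^4\mathcal E/4$.
3. Choose an absolute constant $C_0$ such that $\sigma_1/\kappa\le K^{C_0}$ and $\varepsilon^{-c}K^{-C_0}/\kappa\le\varepsilon^4/4$.

Since $t$ is centered, $\bar{\mathbb E}[wt]=\bar{\mathbb E}[(w-1)t]$. The four terms of (10) are now bounded separately. The offset $b_1^*$ does not depend on $z$, so $\bar{\mathbb E}[(w-1)b_1^*]=0$. Lemma 8 gives
$$\bar{\mathbb E}[(w-1)u]\le K^{C_0}I(\boldsymbol W)+\varepsilon^4\mathcal E/2 .$$
From $|w-1|\le K+(w-K)_+$, together with (9) and (12),
$$\bar{\mathbb E}[(w-1)(a_1-\hat a_1)]\le\varepsilon^4\mathcal E/4+24\,T\,\bar{\mathbb E}(w-K)_+ .$$
Finally, $w\ge1/K=100\varepsilon$ and $(1-100\varepsilon)(1+10\varepsilon)\le1-6\varepsilon$. Hence, (8) and (12) give
$$\bar{\mathbb E}[(1-w)q]\le(1-6\varepsilon)\,\bar{\mathbb E}H^++2K\,\bar{\mathbb E}H^-+22\,T\,\bar{\mathbb E}(w-K)_+ .$$
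Adding these bounds, and using (3) with the choice of $\sigma_0$, cancels all terms involving $\mathcal E$:
$$\bar{\mathbb E}[wt]\le F+K^{C_0}I(\boldsymbol W)+46\,T\,\bar{\mathbb E}(w-K)_++\frac{nT^2}{\sigma_{J+1}}.$$
Letting $J\to\infty$ proves (2). ∎

## Appendix B: Proof of Theorem 5

If $(W,\dots,W)$ is realized with $n$ data points, it is also realized with fewer, since an algorithm can simulate the missing ones. In each case, it therefore suffices to exclude one sample size.

*Part (a).* Let $\Theta$ be uniform on $\{-1,1\}^k$, and let a data point $(l,b)$ be uniform on $\{1,\dots,k\}\times\{-1,1\}$. Let $w=1+(1-1/K)\,b\,\theta_l$. Denoting by $\nu_l$ and $\mu_l$ the marginals of the $l$th coordinate,
$$D(\nu W\|P)\le\frac1k\sum_lD(\nu_l\|\mu_l)\le\frac1kD(\nu\|\mu).$$
Thus, $\eta(W)\le1/k$.

A realization with data points $(l_i,b_i)$ satisfies $\mathbb E\frac1n\sum_ib_i\Theta_{l_i}=1-1/K$. However, if a value of $l$ occurs exactly twice and with opposite signs, the two corresponding terms cancel. Hence,
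$$\frac1K\ge\frac{n-1}{2k}\Big(1-\frac1k\Big)^{n-2}.$$
For $n=\lfloor4k/K\rfloor+2$, the last factor is at least $1/2$, and the inequality fails. Therefore, $N(W,\infty)\le4k/K+1\le5k/K$.

*Part (b).* Let $P$ be uniform on the nonzero vectors of $\mathbb F_2^{2d}$, equipped with a nondegenerate alternating form $[\cdot,\cdot]$. Let $\chi(z,z')=(-1)^{[z,z']}$. By orthogonality of characters, the operator on $L^2(P)$ with kernel $\chi$ has norm at most $2^d/(4^d-1)$. Below, $o(1)$ refers to $d\to\infty$ with $k$ fixed.

Let $\Theta=(V_1,\dots,V_k)$ have distribution $P^k$ conditioned on pairwise orthogonality. Each $V_i$ has distribution $P$, because the symplectic group is transitive on nonzero vectors. The density of $\mu$ with respect to $P^k$ is proportional to $\prod_{i<j}(1+\chi(v_i,v_j))$.

Expand this product. Every nonconstant term contains a factor $\chi(v_i,v_j)$, to which the operator bound applies after the other variables are fixed. Thus, the normalizing constant is $1+o(1)$. In the same way, uniformly over functions $u$ with mean zero and nonempty sets $\mathcal A\subset\{1,\dots,k\}$,
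$$\Big|\mathbb E\prod_{i\in\mathcal A}u(V_i)\Big|\le o(1)\,\|u\|_2^{|\mathcal A|}.$$
The left-hand side vanishes when $|\mathcal A|=1$. For large $d$, it follows that
$$\mathbb E\prod_i\big(1+u(V_i)\big)\le1+\max\{\|u\|_2^2,\|u\|_2^k\}\le\|1+u\|_2^k .$$
By homogeneity, $\mathbb E\prod_ig(V_i)\le\|g\|_2^k$ for all $g\ge0$.

Let $W'_\theta=\frac1k\sum_i\delta_{v_i}$. The Gibbs variational formula, with $g=(\mathrm d\,\nu W'/\mathrm dP)^{1/2}$, gives $\frac k2D(\nu W'\|P)\le D(\nu\|\mu)$. By convexity, $W=(W'+P)/2$ satisfies $\eta(W)\le1/k$, and clearly $w\ge1/2$.

Suppose that $W$ were realized with $100$ data points. In expectation, at least half of them would belong to $\{V_1,\dots,V_k\}$, and these would be pairwise orthogonal. However, the probability that some $25$ among $100$ independent data points are pairwise orthogonal is at most $2^{100}\,2^{-300}(1+o(1))$. The expected fraction is therefore less than one half for large $d$, which is a contradiction. ∎
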